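# Fibers of multi-way contingency tables given several conditionals: when one Diophantine equation suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slavković, Zhu and Petrović showed that the margins consistent with a sample size and one table of conditional frequencies correspond to the positive solutions of a linear Diophantine equation. We extend this theorem to collections of conditionals and marginals, and we determine exactly how far it extends. It holds for all observed tables if and only if the collection is strongly connected and decomposable. We also characterize the collections for which it holds once the solutions are restricted to a lattice, to a product of semigroups, or to an arbitrary set that meets every positive rational ray. As consequences, we obtain sharp cell bounds and explicit Markov moves for strongly connected decomposable collections. For a single conditional we find the minimum size of a Markov basis, which disproves two conjectures of those authors.

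## 1. Introduction

Slavković, Zhu and Petrović [20] study the set of contingency tables that share a sample size $N$ and an array of conditional frequencies $P(A|B)$. This set, called a *fiber*, measures how much remains hidden when an agency publishes rates instead of counts. Their main theorem [20, Theorem 2.1] answers a question of Dobra et al. [6]. If $m_j$ is the least common denominator of the frequencies $P(A|B=j)$, then the possible $[AB]$ margins correspond to the positive integer solutions of
$$m_1x_1+\dots+m_Jx_J=N. \tag{1}$$
The fiber is thus a disjoint union of fibers given margins, one for each solution.

Cell bounds for one conditional array are computed in [21], through a knapsack formulation in [22], and under rounding in [18]. Agencies, however, usually publish several arrays. In that setting, [20] treats collections that determine the margins of a perfect directed acyclic graph (DAG), and examples in which two solution sets are intersected. Compatibility and uniqueness of real-valued distributions with several given conditionals are studied in [10, 14, 19, 23]. For integer tables given margins alone, Atserias and Kolaitis [1] show that decomposability separates the tractable collections from the hard ones. To our knowledge, the following question has not been answered.

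**Problem 1.1.** For which collections of conditionals and marginals are the possible margins always described by one equation of the form (1), and what are its coefficients?

We use the following setup. Let $V$ be a finite set of categorical variables, and $\mathcal D$ the set of cells of their cross-classification. An *array* is a nonnegative real function on $\mathcal D$, and a *table* is an integer array. The margin of $n$ on $S\subseteq V$ is $n_S$, and its total is $|n|=n_\emptyset$.

A *scheme* $\mathcal T$ is a nonempty finite list of pairs $(A_t|B_t)$ of disjoint subsets of $V$, with $A_t\ne\emptyset$. The case $B_t=\emptyset$ is the release of a marginal. Put $E_t=A_t\cup B_t$. A *face* is a subset of some $E_t$. The *margin vector* $\mu(n)$ lists the margins of $n$ on all faces.

A nonzero observed table $n^0$ has the conditionals
$$c_t(a|b)=n^0_{E_t}(a,b)/n^0_{B_t}(b),\qquad 0/0:=0 .$$
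We thus allow empty conditioning cells, and the release shows which ones are empty. For one conditional, deleting these cells gives the setting of [20]. Call an array $n$ *admissible* if
$$n_{E_t}(a,b)=c_t(a|b)\,n_{B_t}(b)\qquad\text{for all }t,a,b. \tag{2}$$
An array has the conditionals $c_t$ exactly when it is admissible and every $n_{B_t}$ has the same support as $n^0_{B_t}$. Let $\mathcal F_{\mathcal T}(N)$ be the set of tables with these conditionals and total $N$. Let $\mathcal M$ be the set of their margin vectors, over all $N$. The set of tables with margin vector $\nu$ is denoted by $\mathcal F(\nu)$.

Our main result, Theorem 2.1, solves Problem 1.1, and Theorem 2.2 gives the equation explicitly. Corollary 2.3 is the resulting decomposition of the fiber. In Section 3 we derive cell bounds and Markov bases, settle Conjectures 3.3 and 3.4 of [20], and treat DAGs with a withheld margin. Section 4 gives examples and Section 5 concludes. The longer proofs are in Appendix A.

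## 2. The Space of Tables with Several Given Conditionals

### 2.1 Three properties of a scheme

A margin determines its own margins, and by (2) the margin on $B_t$ determines the margin on $E_t$. Accordingly, a *step* leads from a face to one of its subsets, or from $B_t$ to $E_t$. Write $S\succeq S'$ if a sequence of steps leads from $S$ to $S'$. The equivalence classes of this preorder are called *classes*, and the maximal ones are *top classes*. Three facts follow directly from the definition.

* $B_t$ and $E_t$ lie in the same class.
* Any two faces in a class are joined by a sequence of faces of that class in which consecutive faces are nested.
* A face that contains a member of a top class belongs to that class.

Let $G$ be the graph on $V$ in which two variables are adjacent when they lie in a common face.

**Definition.** The scheme $\mathcal T$ is

* *strongly connected* if all $E_t$ lie in one class;
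* *rooted* if it has only one top class $\mathcal R$ and, for each $t$ with $B_t\notin\mathcal R$, no path in $G-B_t$ (even of length zero) joins $A_t$ to a face of $\mathcal R$;
* *decomposable* if $G$ is chordal and every clique with at least two vertices is a face.

The first condition says that the digraph with an arrow $s\to t$ whenever $B_t\subseteq E_s$ is strongly connected. Every strongly connected scheme is rooted. None of the conditions involves the levels or the data.

### 2.2 Decomposition of the table space

A *Diophantine description* of $\mathcal M$ consists of linearly independent vectors $w_1,\dots,w_J$ and a set $X\subseteq\mathbb Z_{>0}^J$ such that
$$\mathcal M=\Big\{\sum_j x_jw_j:\ x\in X\Big\}$$
and every vector of $\mathbb Z_{>0}^J$ has a multiple in $X$. If $m_j$ is the total of $w_j$, the margins with sample size $N$ then correspond bijectively to the solutions of (1) in $X$. The condition on multiples prevents $X$ from hiding further homogeneous linear constraints. The theorem of [20] gives a description with $X=\mathbb Z_{>0}^J$.

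**Theorem 2.1.** *Fix a scheme $\mathcal T$. Below, "always" means for every choice of levels and every observed table.*

(a) *$\mathcal M$ always has a Diophantine description if and only if $\mathcal T$ is rooted.*

(b) *It always has one with $X=\Lambda\cap\mathbb Z_{>0}^J$, for a lattice $\Lambda\subseteq\mathbb Z^J$, if and only if $\mathcal T$ is rooted and decomposable.*

(c) *It always has one with $X=H_1\times\dots\times H_J$, for additive semigroups $H_j\subseteq\mathbb Z_{>0}$, if and only if $\mathcal T$ is strongly connected.*

(d) *It always has one with $X=\mathbb Z_{>0}^J$ if and only if $\mathcal T$ is strongly connected and decomposable.*

To write down the equation, let $\mathcal R$ be a top class. Join two cells in the support of $n^0$ if they agree on some face of $\mathcal R$, and call the connected components $\Omega_1,\dots,\Omega_J$ the *atoms*. They form the common part of the faces of $\mathcal R$ in the sense of Gács and Körner [8]. For full conditionals, such support graphs appear in [19, 23]. For $1\le j\le J$, let $n^j$ be the restriction of $n^0$ to $\Omega_j$, and put
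$$g_j=\gcd\{\text{entries of }n^j_S:\ S\in\mathcal R\},\qquad m_j=|n^j|/g_j. \tag{3}$$

**Theorem 2.2.** *If $\mathcal T$ is rooted, then $\mathcal M$ has a Diophantine description by rational vectors $w_j$ with $(w_j)_S=n^j_S/g_j$ for $S\in\mathcal R$. The other margins of $w_j$ are obtained from these by summation and by (2), and the coefficients of (1) are the integers $m_j$ in (3). Moreover:*

(i) *If $\mathcal T$ is decomposable, then $X$ consists of all $x\in\mathbb Z_{>0}^J$ for which $\sum_jx_jw_j$ is integral.*

(ii) *If $\mathcal T$ is strongly connected, then each $w_j$ is integral, and $X=\prod_jH_j$ with $H_j=\{k\ge1:\mathcal F(kw_j)\neq\emptyset\}$.*

(iii) *If both conditions hold, then $X=\mathbb Z_{>0}^J$.*

Both theorems are proved in Appendix A. A single conditional is strongly connected and decomposable. Its atoms correspond to the levels of $B$, and (3) gives the least common denominators. So part (iii) contains the main theorem of [20]. Grouping tables by their margins extends Corollaries 2.2 and 2.3 of that paper as well.

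**Corollary 2.3.** *For a rooted scheme,*
$$\mathcal F_{\mathcal T}(N)=\bigsqcup_{x\in X,\ m\cdot x=N}\mathcal F\Big(\sum_jx_jw_j\Big),$$
*and every part is nonempty. In particular, for $N=|n^0|$, the fiber given the conditionals equals the fiber given the margins if and only if $(g_1,\dots,g_J)$ is the only solution of (1) in $X$.*

Without decomposability, the feasible multiples of a margin vector can form any finitely generated semigroup.

**Proposition 2.4.** *Let $\mathcal T$ be non-decomposable, and let $\alpha_1,\dots,\alpha_q$ be positive integers. For suitable levels there is an integer vector $\nu$ such that, for every integer $k\geq1$, $\mathcal F(k\nu)\neq\emptyset$ if and only if $k$ is a nonnegative integer combination of $\alpha_1,\dots,\alpha_q$.*

This is in the spirit of the universality theorem of De Loera and Onn [3]. Appendix A.2 gives a direct proof.

## 3. Consequences for cell bounds and Markov bases

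### 3.1 Cell bounds

For a top class $\mathcal R$, define
$$\mathcal D_j=\{i\in\mathcal D:\ n^j_S(i_S)>0\text{ for all }S\in\mathcal R\}.$$
For each $S\in\mathcal R$, the margins $n^1_S,\dots,n^J_S$ have disjoint supports. Hence the sets $\mathcal D_j$ are disjoint.

Suppose $\mathcal T$ is decomposable, with maximal faces $C_h$ and junction-tree separators $S_h$. Dobra and Fienberg [5] show that the extreme values of $n(i)$ on a nonempty fiber $\mathcal F(\nu)$ are
$$\mathrm{up}(\nu,i)=\min_h\nu_{C_h}(i_{C_h}),\qquad \mathrm{lo}(\nu,i)=\max\Big\{0,\ \sum_h\nu_{C_h}(i_{C_h})-\sum_h\nu_{S_h}(i_{S_h})\Big\}.$$
The lower value is replaced by $0$ if some variable with at least two levels lies in no face.

**Corollary 3.1.** *Let $\mathcal T$ be strongly connected and decomposable, with $\mathcal F_{\mathcal T}(N)\ne\emptyset$. Let $x_j^-$ and $x_j^+$ be the least and greatest values of $x_j$ among the positive solutions of (1). For $i\in\mathcal D_j$, the sharp integer bounds on $\mathcal F_{\mathcal T}(N)$ are*
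$$x_j^-\,\mathrm{lo}(w_j,i)\ \le\ n(i)\ \le\ x_j^+\,\mathrm{up}(w_j,i).$$
*Cells outside $\bigcup_j\mathcal D_j$ are zero.*

*Proof.* By the proof of Theorem 2.2(ii), the tables in the fiber are the sums of one table from each $\mathcal F(x_jw_j)$, where $x$ is a positive solution of (1). The $j$th summand is supported on $\mathcal D_j$. Both bounds of [5] are homogeneous of degree one in $\nu$. ∎

The numbers $x_j^\pm$ can be found by knapsack dynamic programming in time polynomial in $J$ and $N$. Thus the knapsack approach of [22] applies to all these schemes.

### 3.2 Markov bases

A set of moves *connects* a set of tables if any two of the tables are joined, within the set, by adding and subtracting moves. A *Markov basis* of a matrix consists of integer kernel vectors and connects the nonnegative integer solutions for every right-hand side [7]. Let $\beta(m)$ be the minimum size of a Markov basis of the row matrix $m=(m_1,\dots,m_J)$.

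The next result makes the splitting of moves in [20, Corollary 3.2] explicit, and extends it to several conditionals. For lifting of Markov bases in general, see [17].

**Theorem 3.2.** *Let $\mathcal T$ be strongly connected and decomposable, and choose tables $T_j\in\mathcal F(w_j)$. Let $\mathcal B_\mu$ and $\mathcal B_m$ be Markov bases of $\mu$ and of $m$. Then*
$$\mathcal B_\mu\ \cup\ \Big\{\sum_ju_jT_j:\ u\in\mathcal B_m\Big\}$$
*connects $\mathcal F_{\mathcal T}(N)$ for every $N$. Any set of moves with this property contains at least $\beta(m)$ moves that change the margins.*

*Proof.* Subtracting $(1,\dots,1)$ identifies the positive solutions of (1) with the nonnegative solutions of $m\cdot x=N-\sum_jm_j$. So $\mathcal B_m$ connects the positive solutions, and its lifts connect the corresponding tables $\sum_jx_jT_j$. The moves of $\mathcal B_\mu$ join every table of the fiber to one of these.

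Conversely, a move between two tables of a fiber has margin vector $\sum_ju_jw_j$ with $u$ integral and $m\cdot u=0$. If the moves connect all fibers, the nonzero vectors $u$ form a Markov basis of $m$. ∎

An explicit choice of $\mathcal B_\mu$ is given by Dobra [4], supplemented by moves of degree one for variables that lie in no face.

Now consider one conditional $c_{ij}=P(A=i|B=j)$ of an $I\times J\times K$ table, with no empty level of $B$. Let $M$ be the matrix of the equations (2) together with the total. For $K\geq2$, Conjectures 3.3 and 3.4 of [20] assert that $\beta(m)=J-1$ and that a minimal Markov basis of $M$ has $IJ(K-1)+J-1$ elements.

**Theorem 3.3.** *The minimum size of a Markov basis of $M$ is $IJ(K-1)+\beta(m)$.*

For $K=1$ this is an instance of the bouquet construction of [16].

*Proof.* The integer vector $\gamma_j=(m_jc_{ij})_i$ has coprime entries. Hence an integer vector $u$ lies in $\ker M$ exactly when $u_{\cdot j+}=x_j\gamma_j$ for all $j$, with $x$ integral and $m\cdot x=0$. Call $x$ the *image* of $u$.

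For any table, write $n_{\cdot j+}=\rho_j+x_j\gamma_j$ with $\rho_j\ge0$ and the integer $x_j$ maximal. On a fiber of $M$ the $\rho_j$ are constant, and $x$ ranges over all nonnegative integer vectors with a fixed value of $m\cdot x$. The $IJ(K-1)$ moves $e_{ijk}-e_{ij1}$, $k\geq2$, bring every table into the slice $k=1$. Within that slice, lifts of a Markov basis of $m$ connect the fiber. This proves the upper bound.

For the lower bound, put $d=\max\{0,\#\{j:m_j=1\}-1\}$. The $IJK$ tables of total one fall into $IJ-d$ fibers. So a Markov basis contains at least $IJ(K-1)+d$ differences of two unit tables. The images of all its moves form a Markov basis of $m$. The images of the unit differences are $0$ or $e_j-e_{j'}$ with $m_j=m_{j'}=1$, and they can be replaced by $d$ such vectors forming a star. Hence there are at least $\beta(m)-d$ other moves. ∎

Both conjectures are therefore false. Every positive integer vector $m$ occurs, with $I=2$, $c_{1j}=1/m_j$ and any $K$. For $m=(3,4,5)$, the right-hand sides $8$, $9$ and $10$ each have exactly two solutions. Their differences are $(1,-2,1)$, $(3,-1,-1)$ and $(2,1,-2)$, so $\beta(m)\geq3>J-1$. For $J=4$, Bresinsky [2] showed that $\beta(m)$ is unbounded. Thus no bound on the size of the basis depends only on the format of the table.

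### 3.3 DAGs with a withheld margin

A DAG is *perfect* if the parents of each vertex are pairwise adjacent.

**Corollary 3.4.** *Consider a perfect DAG on $V$. Let $R$ be the parent set of some vertex, and suppose that $R$ contains the parents of all its members. Then the scheme $\{(v\,|\,\mathrm{pa}(v)):v\notin R\}$ is rooted and decomposable. Its margins are therefore described by (1) and a system of congruences.*

*Proof.* The graph $G$ is the skeleton of the DAG, which is chordal. A clique whose last vertex is $v$ lies in $\{v\}\cup\mathrm{pa}(v)$, and lies in $R$ if $v\in R$. This gives decomposability. Applied inductively to the cliques $\mathrm{pa}(v)$, it also gives $R\succeq S$ for every face $S$. So the class $\mathcal R$ of $R$ is the only top class.

Suppose $v\notin R$ and $\mathrm{pa}(v)\notin\mathcal R$. The sets $S\setminus\mathrm{pa}(v)$, $S\in\mathcal R$, are nonempty cliques linked by inclusions, so they lie in one component of $G-\mathrm{pa}(v)$. If $v$ lay in that component, take a shortest path in it from $v$ to $R$. Its first edge points away from $v$. It has no chord, so by perfectness all its edges point away from $v$. Then $v$ is an ancestor of a member of $R$, which contradicts $v\notin R$. ∎

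## 4. Examples

### 4.1 Small schemes

| Released conditionals | Properties | Parts of Theorem 2.1 that apply |
|---|---|---|
| $P(A\mid B),P(B\mid A),P(C\mid B),P(B\mid C)$ | strongly connected, decomposable | all |
| $P(A\mid B),P(B\mid C),P(C\mid A)$ | strongly connected, not decomposable | (a), (c) |
| $P(A\mid B),P(B\mid C)$ | rooted, decomposable, not strongly connected | (a), (b) |
| $P(A\mid B),P(A\mid C)$ | two top classes | none |
| $P(A,C\mid B),P(C\mid A)$ | one top class, not rooted | none |

### 4.2 A $3\times2\times2$ table

In [20, Section 4.2.4], $P(B|A)$ and $P(C|A)$ are released. The rows of $[AB]$ are $(30,30),(20,40),(30,90)$, and those of $[AC]$ are $(20,40),(20,40),(30,90)$. The atoms correspond to the levels of $A$, with $g=(10,20,30)$. The equation is
$$6x_1+3x_2+4x_3=N.$$
For $N=24$ its only positive solution is $(1,2,3)$. For $N=240$ we need $x_3=3k$, which gives $\sum_{k=1}^{19}(39-2k)=361$ solutions. Both counts agree with the computer enumeration in [20].

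### 4.3 A chain of two conditionals

The congruences in Theorem 2.1(b) can make a fiber much harder to analyze. Let $F_1,\dots,F_J$ be triples in $\{1,\dots,q\}$, with each element $b$ in $d_b\in\{1,2,3\}$ of them. Take $A$ binary and release
$$P(B=b\,|\,C=j)=\tfrac13\quad(b\in F_j),\qquad P(A=1\,|\,B=b)=\tfrac1{d_b+1}.$$
These conditionals come from a table with $n^0_{BC}(b,j)=12$ for $b\in F_j$. Here $m_j=3$, and the congruences say that $d_b+1$ divides $\sum_{j:\,b\in F_j}x_j$.

For $N=\sum_b(d_b+1)$, each of these positive sums must equal $d_b+1$. So the fiber is nonempty exactly when some $x-(1,\dots,1)$ selects an exact cover by triples. That problem is NP-complete [9, problem SP2]. Deciding whether the fiber is nonempty is therefore NP-hard even when $N$ is written in unary.

## 5. Conclusions

We have determined which collections of conditionals have their margins described by one linear Diophantine equation. Rootedness excludes further linear constraints. Given rootedness, decomposability reduces the remaining restrictions to congruences, and strong connectivity makes them act on each unknown separately. Together they give the exact form of the theorem of [20].

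We have assumed throughout that the frequencies are exact. The "only if" parts of Theorem 2.1 use tables with zero cells, possibly including empty conditioning cells. We do not classify schemes for strictly positive tables or for prescribed numbers of levels. It would also be useful to know for which schemes nonemptiness of the fiber can be decided in time polynomial in $N$ and the number of cells.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.2

The following lemma uses a contraction around cycles of conditionals. Kuo and Wang [15] use a related contraction of divergences along updating cycles.

**Lemma A.1.** *Let $\mathcal R$ be a top class of any scheme, and let $n$ be admissible.*

(i) *For every face $S$, $\operatorname{supp}n_S\subseteq\operatorname{supp}n^0_S$.*

(ii) *The array $n$ is supported on $\bigcup_j\mathcal D_j$. There are $\lambda_j\ge0$ such that its restriction to $\mathcal D_j$ has $S$-margin $\lambda_jn^j_S$ for all $S\in\mathcal R$.*

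*Proof.* If $n^0_{E_t}(a,b)=0$, then $c_t(a|b)=0$, and so $n_{E_t}(a,b)=0$. Summing gives (i).

On the support of $n^0$, define $r_S(i)=n_S(i_S)/n^0_S(i_S)$. By (2), $r_{E_t}=r_{B_t}$. For $S'\subseteq S$, part (i) gives
$$\sum_{i\in\operatorname{supp}n^0:\ i_{S'}=b}n^0(i)\,r_S(i)=n_{S'}(b).$$
Thus $r_{S'}$ is the orthogonal projection of $r_S$, in $L^2(n^0)$, onto the functions of $i_{S'}$. So no step increases the norm of $r_S$, and a step that preserves the norm preserves the function. Any two faces of $\mathcal R$ lie on a closed sequence of steps. Hence $r_S$ is the same function for all $S\in\mathcal R$.

This function takes equal values on cells that agree on a face of $\mathcal R$. It is therefore a constant $\lambda_j$ on $\Omega_j$, and $n_S=\sum_j\lambda_jn^j_S$ for $S\in\mathcal R$.

Now let $n(i)>0$. By (i), each $S\in\mathcal R$ determines a unique $j$ with $n^j_S(i_S)>0$. Nested faces determine the same $j$, so all faces of $\mathcal R$ do, and $i\in\mathcal D_j$. The restriction of $n$ to $\mathcal D_j$ has its $S$-margin supported on $\operatorname{supp}n^j_S$. These supports are disjoint, so that margin is $\lambda_jn^j_S$. ∎

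*Proof of Theorem 2.2.* Let $p$ maximize $-\sum_ip(i)\log p(i)$ among the arrays with $\mu(p)=\mu(n^0)$. Then $p$ is admissible, and Lemma A.1 applies to it with all $\lambda_j=1$. Let $p^j$ be its restriction to $\mathcal D_j$. We first show that $p^j$ is admissible.

If $B_t\in\mathcal R$, then $p^j_{E_t}=n^j_{E_t}$. The cells in the support of $n^0$ with a given value on $B_t$ lie in one atom. So $n^j$, and hence $p^j$, satisfies (2) for this $t$.

If $B_t\notin\mathcal R$, let $W$ be the union of the components of $G-B_t$ that meet $A_t$. Every face lies in $W\cup B_t$ or in $V\setminus W$. So the array
$$\tilde p=p_{W\cup B_t}\;p_{V\setminus W}\,/\,p_{B_t}$$
has the same margin vector as $p$. Its entropy exceeds that of $p$ by the Kullback–Leibler divergence $\sum p\log(p/\tilde p)$. Maximality gives $p=\tilde p$. Since $\mathcal T$ is rooted, $W$ meets no face of $\mathcal R$, so membership in $\mathcal D_j$ depends only on the coordinates outside $W$. Restricting $p$ to $\mathcal D_j$ therefore preserves the conditional distribution of $W$ given $B_t$. As $A_t\subseteq W$, (2) holds for this $t$ too.

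Put $w_j=\mu(p^j)/g_j$. On each face of $\mathcal R$ these vectors are nonzero with disjoint supports, so they are linearly independent. Every face can be reached from $\mathcal R$ by steps. Hence the margin vector of an admissible array is a fixed rational linear function of its margins on $\mathcal R$. It follows that each $w_j$ is rational. By Lemma A.1, it also follows that every admissible $n$ has
$$\mu(n)=\sum_jx_jw_j,\qquad x_j=\lambda_jg_j.$$

Suppose that $n$ is a table with the released conditionals. Its margins have the same supports as those of $n^0$, so $x_j>0$. The entries of $n^j_S/g_j$, over all $S\in\mathcal R$, are integers with greatest common divisor one. Their products with $x_j$ are integers, so $x_j$ is an integer. Thus $\mathcal M$ has the required form for a set $X\subseteq\mathbb Z_{>0}^J$.

Conversely, let $x\in\mathbb Z_{>0}^J$. The array $\sum_jx_jp^j/g_j$ is admissible and has the same support as $p$, so it has the released conditionals. Hence
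$$x\in X\iff\mathcal F\Big(\sum_jx_jw_j\Big)\neq\emptyset. \tag{4}$$
The arrays with this margin vector form a nonempty rational polytope. Clearing the denominators of a rational point shows that a multiple of $x$ lies in $X$.

(i) For a decomposable scheme, every pairwise consistent family of nonnegative integer margins comes from a table [1, Theorem 2]. Apply this to (4).

(ii) All $E_t$ lie in $\mathcal R$, so $w_j=\mu(n^j)/g_j$ is integral. By Lemma A.1, a table with margin vector $\sum_jx_jw_j$ is the sum of its restrictions to the $\mathcal D_j$, and these lie in $\mathcal F(x_jw_j)$. Conversely, any tables in the $\mathcal F(x_jw_j)$ are supported on the respective $\mathcal D_j$ and add up to a table with that margin vector. Now use (4). Each $H_j$ is closed under addition because tables can be added.

(iii) Combine (i) with the integrality of the $w_j$. ∎

### A.2 Proof of Proposition 2.4

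We adapt Holyer's torus gadget [11] for the basic case, and then follow the reductions of [1].

*Three variables with all two-way margins.* Take a properly three-colored graph with nonnegative integer edge multiplicities. The color classes are the level sets, and the multiplicities, extended by zero, are the two-way margins $\nu$. A table in $\mathcal F(k\nu)$ assigns nonnegative integer weights to the triangles so that the weights on each edge add up to $k$ times its multiplicity.

For each $h\le q$, take a large torus $(\mathbb Z/3\ell)^2$ with edges in the directions $(1,0),(0,1),(1,1)$. Color the vertex $(u,v)$ by $u+v \bmod 3$. Its triangles are the translates of $\{(0,0),(1,0),(1,1)\}$, called black, and of $\{(0,0),(0,1),(1,1)\}$, called white. Each edge lies in one triangle of each kind.

In torus $h$, mark $\alpha_h$ black and $\alpha_h$ white triangles, at pairwise graph distance at least four. Their vertices and edges are also called marked. Identify all marked black triangles of all the tori to one triangle $\tau^\bullet$, respecting vertex colors. Identify all marked white triangles to one triangle $\tau^\circ$ in the same way.

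Distinct vertices of a torus at distance at most three are never identified, and no edge joins $\tau^\bullet$ to $\tau^\circ$. The neighbors of an unmarked vertex meet at most one marked triangle. Hence the gluing merges no unmarked edges and creates no new triangles. Put $\alpha=\sum_h\alpha_h$. Give the edges of $\tau^\bullet$ multiplicity $\alpha-1$ and all other edges multiplicity one.

The unmarked triangles of a torus are connected through unmarked edges. So the equations on those edges say that, in torus $h$, every unmarked black triangle has the same weight $y_h\in\{0,\dots,k\}$ and every unmarked white triangle has weight $k-y_h$. The remaining equations say that $\tau^\bullet$ and $\tau^\circ$ have the respective weights
$$(\alpha-1)k-\sum_h\alpha_h(k-y_h)=\sum_h\alpha_hy_h-k\qquad\text{and}\qquad k-\sum_h\alpha_hy_h.$$
Both are nonnegative exactly when $k=\sum_h\alpha_hy_h$, which proves this case. Since some multiple of $\nu$ is feasible, its lower-order margins are well defined.

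*A cycle $v_1,\dots,v_r$ with $r\geq4$.* Put the three arrays above on $v_1v_2$, $v_2v_3$ and $v_rv_1$. On every other edge, put the diagonal array with diagonal $\nu_{\{3\}}$. This forces $v_3=\dots=v_r$, so the feasible $k$ are unchanged.

*All proper subsets of $r\geq3$ variables.* Suppose $\nu$ has been constructed for $r$ variables. Let $U$ be the $r$-way table whose entries all equal $\nu_\emptyset$. Add a binary variable. Prescribe the margin $U$ on the old variables. For each proper subset $S$ of them, prescribe $\nu_S$ at level $0$ of the new variable and $U_S-\nu_S$ at level $1$. A table with $k$ times these margins has its first layer in $\mathcal F(k\nu)$. Conversely, any $n\in\mathcal F(k\nu)$ is completed by the layer $kU-n\ge0$.

*The general case.* For a non-decomposable scheme, some set of variables induces one of the last two configurations [1, Lemma 3]. Indeed, take a chordless cycle of length at least four, or a minimal clique of size at least three that is not a face. Give every other variable a single level. ∎

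### A.3 Proof of Theorem 2.1

Theorem 2.2 gives all four "if" statements. The converses use three preliminary facts.

*The cone of margins.* Let $Q$ be the cone of margin vectors of admissible arrays. It is closed and contains $\mathcal M$. If $n$ is rational and admissible and $\varepsilon>0$ is rational, then a multiple of $\mu(n+\varepsilon n^0)$ lies in $\mathcal M$. So $Q$ is the closure of $\mathbb R_{>0}\mathcal M$.

Given a Diophantine description, it follows that $Q$ is the cone generated by the $w_j$. Each $\nu\in Q$ is then a unique nonnegative combination of them. Say that $w_j$ *occurs* in $\nu$ if its coefficient is positive. In that case $\operatorname{supp}w_j\subseteq\operatorname{supp}\nu$. Each $w_j$ is the margin vector of a nonzero admissible array, so it is nonzero on every face.

*A test for (2).* Suppose $n^0_{E_t}$ is a positive combination of arrays on $E_t$ whose $B_t$-margins have disjoint supports. Then each of those arrays satisfies (2) for this $t$.

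*Sharing a secret.* We use the additive secret sharing of Ito, Saito and Nishizeki [12]; see also [13]. Let $\mathcal R$ be a top class that omits some face, so that $\emptyset\notin\mathcal R$. Let $z\in(\mathbb Z/2)^e$. Independently for each $R\in\mathcal R$, write $z$ uniformly at random as a sum of $|R|$ terms, and give one term to each variable in $R$. The level of a variable is the list of terms it receives.

A face in $\mathcal R$ determines $z$. A face outside $\mathcal R$ contains no member of $\mathcal R$, so its distribution does not depend on $z$. Counting the equally likely outcomes gives a table whose total is a power of two. We call this *sharing $z$ over $\mathcal R$*.

**Step 1: two top classes rule out a description.** Let $\mathcal R\ne\mathcal R'$ be top classes. Independently share a bit $z$ over $\mathcal R$ and a bit $z'$ over $\mathcal R'$, obtaining a table $T^{zz'}$. Let $n^0$ be the sum of the four tables.

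The margin $T^{zz'}_S$ depends only on $z$ if $S\in\mathcal R$, only on $z'$ if $S\in\mathcal R'$, and on neither otherwise. By the test above, each $T^{zz'}$ is admissible. Their margin vectors satisfy
$$\nu^{00}+\nu^{11}=\nu^{01}+\nu^{10}. \tag{5}$$
In a description, a vector $w_j$ occurring in $\nu^{00}$ would therefore occur in $\nu^{01}$ or in $\nu^{10}$. But $\nu^{00}$ and $\nu^{01}$ have disjoint supports on a face of $\mathcal R'$, and $\nu^{00}$ and $\nu^{10}$ have disjoint supports on a face of $\mathcal R$. This is a contradiction.

**Step 2: failure of separation rules out a description.** Let $\mathcal R$ be a top class with $B_t\notin\mathcal R$. Suppose a path in $G-B_t$ joins $v\in A_t$ to a vertex of $R\in\mathcal R$. Share a pair of bits $(y,z)$ over $\mathcal R$, and let every variable on the path record $y$ in addition to its terms. Call the table $T^{yz}$, and let $n^0$ be the sum of the four tables. Put
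$$\nu^{zz'}=\mu(T^{0z}+T^{1z'}).$$
These vectors lie in $Q$. Indeed, for $B_s\in\mathcal R$ the test above applies, and for $B_s\notin\mathcal R$ the $E_s$-margin is $n^0_{E_s}/2$. They also satisfy (5).

The face $B_t$ lies outside $\mathcal R$ and avoids the path, so $T^{yz}_{B_t}$ does not depend on $(y,z)$. Hence $c_t$ gives probability $1/2$ to each value of the bit recorded by $v$. In any admissible array, each value therefore carries half the mass. Consecutive vertices of the path lie in a face, so by Lemma A.1(i) they record the same bit on the support of the array. Thus both values of the bit also have positive mass at the end of the path, which lies in $R$.

Suppose a description exists, and let $w_j$ occur in $\nu^{00}$. If it occurs in $\nu^{01}$, its $R$-margin is supported on the secret $(0,0)$. Otherwise it occurs in $\nu^{10}$, and its $R$-margin is supported on the secret $(1,0)$. In either case only one value of $y$ appears, a contradiction.

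Steps 1 and 2 prove (a). They also show that rootedness is necessary in (b), (c) and (d).

**Step 3: a lattice description requires decomposability.** If $\mathcal T$ is not decomposable, apply Proposition 2.4 with generators $2$ and $3$, and take $n^0\in\mathcal F(2\nu)$. Then $2\nu,3\nu\in\mathcal M$ and $\nu\notin\mathcal M$. In a lattice description, $2\nu$ and $3\nu$ would have coordinates $2x,3x\in\Lambda$ with $x>0$. Then $x=3x-2x\in X$, so $\nu\in\mathcal M$. This contradiction proves (b).

**Step 4: a product description requires strong connectivity.** Let $\mathcal T$ be rooted but not strongly connected. Choose $t$ with $B_t\notin\mathcal R$, and choose $v\in A_t$. By rootedness, $v$ lies in no face of $\mathcal R$. Share a bit $z$ over $\mathcal R$, and let $v$ take the value $y\in\{0,1,2\}$. This gives tables $T^{zy}$ with a common total $L$, a power of two. The margin $T^{zy}_S$ depends only on $z$ for $S\in\mathcal R$, and only on $y$ for the other faces. Put
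$$n^0=T^{00}+T^{11}+T^{12},\qquad \nu^z=\mu(T^{z0}+T^{z1}+T^{z2}).$$
On faces outside $\mathcal R$, both $\nu^z$ agree with $\mu(n^0)$. On $\mathcal R$ the test for (2) applies. So $\nu^0,\nu^1\in Q$, and
$$\mu(n^0)=\tfrac13\nu^0+\tfrac23\nu^1 .$$
The conditional $c_t$ makes $v$ uniform on its three levels. Hence the total of every admissible table is divisible by three.

Suppose there is a description with $X=\prod_jH_j$, and write $\mu(n^0)=\sum_jx_jw_j$. Doubling one coordinate of $x$ keeps it in $X$, so each $x_jw_j$ has total divisible by three. The vectors $\nu^0$ and $\nu^1$ have disjoint supports on a face of $\mathcal R$, so no $w_j$ occurs in both. Hence $\nu^0/3$ is a sum of some of the terms $x_jw_j$. Its total is $L$, which is not divisible by three. This contradiction proves (c).

Finally, $X=\mathbb Z_{>0}^J$ has both of the forms in (b) and (c), which proves (d). ∎
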